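# The Nonscalar Difficulty of Second Derivatives and a Faster Algorithm for Programs with Small Memory

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Whether a second-order method is worth using for a smooth extremal problem depends on the price of the second derivatives. Let a function $F$ of $n$ variables be given by a program, and let $t(\varphi)$ be the total number of operations spent on a quantity $\varphi$. Kim, Nesterov, Skokov and Cherkasskii [1, Theorems 2 and 4] proved that

$$t(F')=O(t(F)),\qquad t(F''y)=O(t(F)),\qquad t(F'')=O(n\,t(F)). \tag{1}$$

In the first two estimates only the constant is in question. The authors regarded the third as essentially unimprovable too, but gave no argument. This article is about its factor $n$.

Estimates (1) also hold for the *nonscalar difficulty* $L$, the measure used by Baur and Strassen [2]. Linear operations with constant coefficients are free, and one counts multiplications, divisions and, in our case, elementary functions. For this measure we replace the third estimate by a two-sided one. For all $n\ge2$ and $s\ge4n^3$,

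$$\frac{ns}{240}\ \le\ \max_{L(F)\le s}L(\Delta F)\ \le\ \max_{L(F)\le s}L(F'')\ \le\ (6n+3)s. \tag{2}$$

Here $\Delta F$ is the trace of $F''$, and $F$ ranges over the functions built from arithmetic operations, $\exp$ and $\ln$. Thus the factor $n$ is necessary even for the single number $\Delta F$. The lower estimate rests on no hypothesis. It applies to every program for $\Delta F$, whether or not that program is obtained by the chain rule.

For polynomials we show that a factor of order $\sqrt n$ is necessary. For each fixed $r\ge1$ there are forms of degree $2r+3$ with

$$L(F)=O(n^{r+1/2}),\qquad L(F'')\ge L(\Delta F)=\Omega(n^{r+1}), \tag{3}$$

where the program for $F$ uses multiplications only. In particular, the second-order analogue $L(F'')=O(L(F)+n^2)$ of the Baur–Strassen inequality is false.

In the other direction, we lower the factor $n$ in (1) itself, with all operations counted, for programs with small memory. If the program keeps its intermediate results in $S$ cells, the $n$ inputs being stored separately, then for every $\varepsilon>0$

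$$t(F'')=O\big(S^{1/2}n^{5/8+\varepsilon}\,t(F)+n^{9/4+\varepsilon}\big). \tag{4}$$

Every formula can be evaluated with $S$ logarithmic in its length.

Section 2 proves (2) and (3), Section 3 proves (4), and Section 4 draws consequences for optimization methods. The lower estimates concern $L$ only. Our difficult functions involve many linear operations, and whether $t(F'')=O(t(F)+n^2)$ holds for all programs remains open.

The first estimate in (1) is also due to Linnainmaa [3] and to [2]; later developments are described in [4]. The question of a second-order analogue is discussed, for the total count, in [5, 6]. The usual evidence against it is a reduction from matrix multiplication, carried out for the diagonal of $F''$ in [7]. A reduction from square matrix multiplication can account for a factor of at most $n^{\omega-2+o(1)}$, where $\omega\le9/4$ is the exponent of matrix multiplication, and it is not known that $\omega>2$. The NP-completeness theorem of [8] concerns finding the shortest derivative program and does not bound its length. We know of no earlier unconditional proof, for unrestricted programs, that second derivatives cost a power of $n$ more than both the function and the size of the answer. The origins of the tools are indicated where they are used.

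## 2. The lower estimates

In this section a *program of length* $\ell$ is a sequence

$$y_i=x_i,\quad i=1,\dots,n;\qquad y_k=f_k(z_k),\quad k=n+1,\dots,n+\ell. \tag{5}$$

Each $f_k$ is a product, a quotient, $\exp$, or a branch of $\ln$. Its argument list $z_k$ consists of one or two affine functions of $y_1,\dots,y_{k-1}$ with arbitrary complex coefficients. The outputs are affine functions of all the $y_k$. The program is defined at a point if no divisor and no argument of a logarithm vanishes there.

A program *computes* a family of analytic functions if it is defined, and its outputs agree with them, near at least one point of their domain. We write $L$ for the least length of such a program.

Requiring correctness near only one point strengthens the lower estimates. It also makes them apply to programs with a bounded number of sign tests, which follow a single path on some open set. Powers, trigonometric functions and their inverses take a bounded number of steps (5) each, so admitting them would change only the constants.

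For a program with one output $F=o(y)$, the multipliers of [1] are

$$p_k=\frac{\partial o}{\partial y_k}+\sum_{j>\max(k,n)}p_j\,\frac{\partial f_j(z_j)}{\partial y_k},\qquad k=n+\ell,\dots,1, \tag{6}$$

and $F'=(p_1,\dots,p_n)$. The products of $p_j$ with the partial derivatives of $f_j$ take at most two steps. For a quotient $y_j=a/b$, for example, we form $p_j/b$ and $(p_j/b)y_j$. So $F'$ has a program of length at most $3\ell$. Differentiating this program along a constant direction adds at most two steps for each of its steps. Hence for constant vectors $e_1,\dots,e_\rho$

$$L(F''e_1,\dots,F''e_\rho)\le(6\rho+3)L(F). \tag{7}$$

This is the method of [1], and it gives the right-hand inequality in (2).

The opposite inequality needs three things: difficult forms of odd degree, a way of making one variable serve as many, and an easy function whose Laplacian is a prescribed form.

**Theorem 1.** *Let $r\ge1$, and let $R\ge1$ distinct monomials of degree $2r+1$ in $M$ variables be given. Some integer linear combination $P$ of them satisfies*

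$$L(P+Q)\ge\frac{R}{3D},\qquad D=\binom{M+r}{r},$$

*for every polynomial $Q$ of degree at most $2r$.*

*Proof.* Let $P$ be any combination of these monomials. Suppose that a program of length $\ell$ computes $P+Q$ near $\bar x$, and put $\xi=x-\bar x$. Consider

$$\Lambda(y,p)=o(y)+\sum_{k>M}p_k\big(f_k(z_k(y))-y_k\big)$$

as a function of independent variables $y$ and $p$. At the values $y(\xi)$, $p(\xi)$ given by (5) and (6) it equals $P+Q$. For $k>M$, its derivative with respect to $p_k$ vanishes there by (5), and its derivative with respect to $y_k$ vanishes by (6).

Let a hat denote the Taylor polynomial of degree $r$ in $\xi$. Passing from $(y,p)$ to $(\hat y,\hat p)$ leaves the inputs unchanged and changes the other coordinates by $O(\|\xi\|^{r+1})$. Since the first derivatives in those coordinates vanish,

$$(P+Q)(\bar x+\xi)=\Lambda(\hat y,\hat p)+O(\|\xi\|^{2r+2}).$$

The terms $o(\hat y)$ and $\hat p_k\hat y_k$ have degree at most $2r$. Also $z_k(\hat y)=\hat z_k$, because $z_k$ is affine. Comparing the homogeneous parts of degree $2r+1$ gives

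$$P(\xi)=\sum_{k>M}\big[\hat p_k\,f_k(\hat z_k)\big]_{2r+1}. \tag{8}$$

Each summand depends on at most $3D$ numbers. For a product or a quotient, these are the coefficients of three polynomials of degree at most $r$. For $\exp$ or $\ln$, they are the coefficients of two such polynomials and the number $f_k(\hat z_k(0))$. The coefficients of the summand are rational functions of these numbers, and the functions depend only on the type of $f_k$. Their denominators are powers of the constant term of a divisor or of an argument of $\ln$, and so are nonzero for our program.

Fix $\ell<R/(3D)$ and a sequence of $\ell$ operation types. By (8), the $R$ coefficients of $P$ are values of fixed rational functions of fewer than $R$ parameters. These functions are algebraically dependent. The coefficients of $P$ therefore satisfy a nonzero polynomial equation that depends only on the sequence of types. There are finitely many such sequences with $\ell<R/(3D)$. Any integer vector at which the product of the corresponding polynomials is nonzero gives the required $P$. ∎

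*Remark.* Counting parameters is classical; see [9]. A direct count assigns of order $\ell^2$ constants to a program, which is too many for our purpose, whereas (8) leaves a number linear in $\ell$. Related decompositions of arithmetic circuits into triple products appear in [10, 11]. The stationarity argument is the "$2n+1$ rule" of perturbation theory [12].

We next show that a program gains nothing from the fact that several logarithms depend on the same variable. Put

$$d(u)=(d_1,\dots,d_M),\qquad d_\nu=\ln(u+\nu).$$

**Theorem 2.** *Let $Q(u,\xi)$ be a polynomial in $\xi=(\xi_1,\dots,\xi_M)$ whose coefficients are rational functions of $u$, with finite poles only at $-1,\dots,-M$. Let $u_0$ be different from these points. If a program of length $\ell$ with input $u$ computes $Q(u,d(u))$ near $u_0$, then a program of length $\ell$ with inputs $\xi$ computes $Q(u_0,d(u_0)+\xi)$ near $\xi=0$.*

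*Proof.* We first construct certain derivations, adapting an argument of Ax [13], and then use them to alter the program.

Let $\mathbb F$ be the field of meromorphic germs at $u_0$ generated over $\mathbb C$ by $u$, the $d_\nu$ and all the $y_k$. By induction along the program, $\mathbb F$ is closed under $\partial=d/du$. Only constants are annihilated by $\partial$.

The elements $u,d_1,\dots,d_M$ are algebraically independent over $\mathbb C$. Indeed, continuation around the points $-\nu$ turns a polynomial relation $H(u,d)=0$ into $H(u,d+2\pi i\,k)=0$ for all $k\in\mathbb Z^M$, which forces $H=0$.

List the following pairs $(\lambda_j,\eta_j)$, $j=1,\dots,J$, in each of which $\eta_j=\exp\lambda_j$:

- first $(d_\nu,u+\nu)$ for $\nu=1,\dots,M$;
- then $(z_k,y_k)$ for each exponential step, and $(y_k,z_k)$ for each logarithmic step.

For a derivation $Y$ of $\mathbb F$ over $\mathbb C$, define $\theta(Y)\in\mathbb F^{J+1}$ by

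$$\theta_0(Y)=Yu,\qquad \theta_j(Y)=Y\lambda_j-\frac{Y\eta_j}{\eta_j}.$$

The map $\theta$ is $\mathbb F$-linear; call its image $V$. We have $\theta(\partial)=(1,0,\dots,0)$. The identity

$$\partial\Big(\frac{Y\eta}{\eta}\Big)-Y\Big(\frac{\partial\eta}{\eta}\Big)=\frac{[\partial,Y]\eta}{\eta}$$

therefore gives, coordinate by coordinate,

$$\theta([\partial,Y])=\partial\,\theta(Y)-Y\theta(\partial)=\partial\,\theta(Y).$$

So $V$ is closed under $\partial$.

Take the basis of $V$ in reduced row echelon form. The derivative of a basis row lies in $V$ and is zero in every pivot position, hence is zero. All the basis rows are therefore constant.

In characteristic zero a derivation can be given arbitrary values on algebraically independent elements. Hence $V$ projects onto the coordinates $0,\dots,M$, and all of these are pivot positions. For $\nu=1,\dots,M$, choose $Y_\nu$ such that $\theta(Y_\nu)$ is the row with pivot $\nu$. Then

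$$Y_\nu u=0,\qquad Y_\nu d_{\nu'}=\delta_{\nu\nu'},\qquad \theta_j(Y_\nu)=c_{j\nu}\in\mathbb C. \tag{9}$$

Put $c_j(\xi)=\sum_\nu c_{j\nu}\xi_\nu$. In the program, replace the step that belongs to the pair $j>M$ by

$$\tilde y_k=\exp\big(\tilde z_k-c_j(\xi)\big)\qquad\text{or}\qquad \tilde y_k=\ln\tilde z_k+c_j(\xi),$$

according to its type. Only linear operations have been added, so the length is still $\ell$. At $\xi=0$ the new program coincides with the old one, so it is defined near $(u_0,0)$.

Fix $e\in\mathbb C^M$ and let $Y=\sum e_\nu Y_\nu$. The map

$$\tau(y)=\sum_{i\ge0}\frac{\varepsilon^i}{i!}\,Y^iy$$

is a homomorphism of $\mathbb C$-algebras $\mathbb F\to\mathbb F[[\varepsilon]]$. It satisfies $\tau(y)'=\tau(Yy)$, where the prime denotes $d/d\varepsilon$.

We claim that the Taylor series of $\tilde y_k(u,\varepsilon e)$ in $\varepsilon$ is $\tau(y_k)$. This is true for the input, since $Yu=0$. It is preserved by affine operations, products and quotients. For an exponential step, by (9) and the induction hypothesis, both series have constant term $y_k$ and solve

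$$X'=X\big(\tau(z_k)'-c_j(e)\big).$$

For a logarithmic step both have constant term $y_k$ and solve

$$X'=\tau(z_k)'/\tau(z_k)+c_j(e).$$

In either case the equation determines the remaining coefficients one after another. This proves the claim.

The new output thus has the series $\tau(Q(u,d))=Q(u,d+\varepsilon e)$. It is analytic and $e$ is arbitrary, so it equals $Q(u,d(u)+\xi)$. Setting $u=u_0$ completes the proof. ∎

We come to the construction. For $q,m\ge1$, take variables $x_i$, $w_{ij}$, $a_\alpha$, $b_\beta$, where $i,j\le q$ and $\alpha,\beta\le m$. Given constants $A_{ij\alpha\beta}$, put

$$P(w,a,b)=\sum_{i,j,\alpha,\beta}A_{ij\alpha\beta}\,w_{ij}a_\alpha b_\beta, \tag{10}$$

$$\Phi(x;w,a,b)=\sum_j\Big(\sum_l w_{lj}x_l\Big)\Big(\sum_\beta b_\beta\sum_{i,\alpha}A_{ij\alpha\beta}\,x_ia_\alpha\Big). \tag{11}$$

The products $x_ia_\alpha$ take $qm$ steps, after which all the innermost sums are free. Multiplying these sums by the $b_\beta$ takes $qm$ steps. The products $w_{lj}x_l$ take $q^2$ steps, and the outer products take $q$. Since $\Delta_x(x_lx_i)=2\delta_{li}$, we obtain

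$$L(\Phi)\le2qm+q^2+q,\qquad \Delta_x\Phi=2P. \tag{12}$$

Now let $n\ge2$ and $s\ge4n^3$. Choose

$$q=n-1,\qquad m=\lfloor s/(4n)\rfloor,\qquad M=q^2+2m.$$

Then $m\ge n^2\ge4$, so $m\ge s/(5n)$ and $M+1\le4m$. Take $P$ from Theorem 1, with $r=1$ and the $q^2m^2$ monomials in (10). Substitute the $M$ logarithms for $(w,a,b)$:

$$F(x,u)=\Phi(x;d(u)),\qquad x\in\mathbb R^{n-1},\ u>0.$$

This is a real function of $n$ variables, and

$$L(F)\le2qm+q^2+q+M\le2nm+3m\le s.$$

Suppose that a program of length $\ell$ computes $\Delta F$ near $(\bar x,u_0)$. Fixing $x=\bar x$ gives a program for

$$2P(d(u))+\frac{d^2}{du^2}\,\Phi(\bar x;d(u)). \tag{13}$$

The polynomial $\Phi(\bar x;\cdot)$ is cubic with constant coefficients, and the derivative of $d_\nu$ is $1/(u+\nu)$. So the second term of (13) is a polynomial of degree at most two in $d$, with coefficients of the kind allowed in Theorem 2. That theorem yields a program of length $\ell$ for $2P(\xi)$ plus a polynomial of degree at most two. By the choice of $P$,

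$$\ell\ge\frac{q^2m^2}{3(M+1)}\ge\frac{q^2m}{12}\ge\frac{ns}{240}. \tag{14}$$

The trace of a matrix costs nothing once its entries are known. Together with (7), this establishes our main result.

**Theorem 3.** *Every function of $n$ variables computed by a program (5) satisfies $L(F'')\le(6n+3)L(F)$. For all integers $n\ge2$ and $s\ge4n^3$ there is a real function $F$ of $n$ variables, built from additions, multiplications, logarithms and integer constants, such that*

$$L(F)\le s,\qquad L(F'')\ge L(\Delta F)\ge\frac{ns}{240}.$$

Since $s$ may be arbitrarily large, no additive term depending only on $n$ can compensate for a factor of smaller order than $n$.

Without logarithms, the auxiliary variables have to be counted among the $n$ variables. The construction then gives the following.

**Theorem 4.** *Fix $r\ge1$. For every $n\ge2$ there is an integer form $F$ of degree $2r+3$ in $n$ variables that can be computed with $O(n^{r+1/2})$ multiplications and no other nonlinear steps, while $L(\Delta F)=\Omega(n^{r+1})$. The constants depend only on $r$.*

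*Proof.* Let $q$ be the largest integer with $q^2+q\le n$, and put $M=q^2$. We use only the variables $x_i$ and $w_{ij}$. Apply Theorem 1 to all the monomials of degree $2r+1$ in $w$. There are at least $M^{2r+1}/(2r+1)!$ of them, and $D\le(2M)^r$. The resulting form $P$ thus satisfies $L(P+Q)=\Omega(n^{r+1})$ whenever $\deg Q\le2r$.

Let both $a(w)$ and $b(w)$ be the list of the $m\le M^r$ monomials of degree $r$. This list takes at most $rM^r$ multiplications. Every monomial of degree $2r+1$ equals some $w_{ij}a_\alpha b_\beta$, so $P$ can be written as (10) with integer coefficients. Put

$$F(x,w)=\Phi(x;w,a(w),b(w)).$$

By the count leading to (12), $F$ takes $O(q^{2r+1})=O(n^{r+1/2})$ multiplications. For any fixed $\bar x$,

$$\Delta F(\bar x,w)=2P(w)+\Delta_wF(\bar x,w),$$

and the last term has degree at most $2r-1$. The choice of $P$ gives the lower estimate. ∎

As $r$ is arbitrary, polynomials satisfy no estimate $L(F'')=O(n^\gamma L(F)+n^c)$ with constants $\gamma<1/2$ and $c$. This holds whether or not $\exp$ and $\ln$ are admitted in programs. For purely arithmetic programs we have not closed the gap between $\sqrt n$ and $n$.

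Theorem 3 extends to any prescribed part of the matrix $F''$.

**Corollary 1.** *Let $\mathcal C$ be a linear space of real symmetric $n\times n$ matrices in which the largest rank is $\rho\ge2$. For $s\ge4\rho^3$,*

$$\frac{\rho s}{240}\le\max_{L(F)\le s}L\big(\{\operatorname{tr}(CF''):C\in\mathcal C\}\big)\le(6\rho+3)s.$$

*Proof.* Orthogonal changes of variables are free. We may therefore assume that $\mathcal C$ contains $C_0=\operatorname{diag}(\sigma_1,\dots,\sigma_\rho,0,\dots,0)$ with all $\sigma_i\ne0$.

For the upper estimate we argue as in [14]. Let $C\in\mathcal C$ have the lower right block $C_{22}$ of order $n-\rho$. For small $\varepsilon$ the matrix $C_0+\varepsilon C$ has rank $\rho$. The Schur complement of its leading block, which is $\varepsilon C_{22}+O(\varepsilon^2)$, therefore vanishes, and $C_{22}=0$. By symmetry, $\operatorname{tr}(CF'')$ is then a linear combination of entries in the first $\rho$ columns of $F''$, and (7) applies.

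For the lower estimate, carry out the construction of Theorem 3 in the first $\rho$ variables, with $w_{lj}x_l/\sigma_l$ in place of $w_{lj}x_l$ in (11). Then $\sum_{i<\rho}\sigma_i\,\partial^2\Phi/\partial x_i^2=2P$. In (13) the second term acquires the factor $\sigma_\rho$, and the rest of the argument is unchanged. ∎

## 3. A differentiation algorithm for programs with small memory

We now return to the model of [1] and count all operations. The program consists of $s$ operations $y_k=f_k(z_k)$, the last of which gives $F$. Each has at most two arguments, which are inputs or earlier results. We assume that $f_k$ is twice continuously differentiable near the point in question, and that its value and its first and second derivatives cost $O(1)$. Let $\mathrm{MM}(a,b,c)$ be the number of arithmetic operations needed to multiply an $a\times b$ matrix by a $b\times c$ matrix.

Cut the program into $K$ consecutive segments of at most $h$ operations each. We say that the cutting has *width* $S$, where $1\le S\le h$, if each segment reads at most $S$ results of earlier segments and produces at most $S$ results that later segments read. Reading the inputs is not restricted.

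The plan is to differentiate each segment with respect to the few quantities that it reads, and to collect the interactions between segments in one matrix product. Local accumulation of derivatives is a standard device [4]. The division into a sparse part and a dense product resembles that of Yuster and Zwick [15]. Narrow layered programs are also exploited in [16], to solve systems with the matrix $F''$ when each layer has its own variables.

First compute all the $y_k$ and the multipliers $p_k$, in $O(s)$ operations. Let $z_k'$ be the Jacobian of $z_k$ with respect to $x$. By the chain rule,

$$y_k''=(z_k')^{T}f_k''\,z_k'+\sum_{i<k}\frac{\partial f_k}{\partial y_i}\,y_i''.$$

Multiply by $p_k$ and sum over the operations. The inputs have zero second derivatives, and by (6) all the other $y_i''$ cancel except the last. This leaves the known formula (see [17])

$$F''=\sum_kp_k\,(z_k')^{T}f_k''\,z_k'. \tag{15}$$

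Consider segment $j$. Its local arguments are at most $S$ earlier results and at most $2h$ inputs. Let $V_j$ be the matrix whose rows are the gradients of those results, and let $E_j$ be the matrix that selects those inputs. If $R_k$ is the Jacobian of $z_k$ with respect to the local arguments, then

$$z_k'=R_k\begin{pmatrix}V_j\\E_j\end{pmatrix}.$$

Summing over the operations of the segment, define

$$W_j=\sum_kp_kR_k^{T}f_k''R_k=\begin{pmatrix}W_j^{11}&W_j^{12}\\(W_j^{12})^{T}&W_j^{22}\end{pmatrix}.$$

For a local coordinate vector $e$, one forward pass through the segment gives all the $R_ke$. One reverse pass, with the vectors $p_kf_k''R_ke$ added at the arguments of the operations, then gives $W_je$. Each pass costs $O(h)$, so $W_j$ costs $O(h^2)$.

The forward passes also give the local Jacobian $(A_j\ B_j)$ of the results that the segment passes on. The gradients of these results are the rows of $A_jV_j+B_jE_j$. Taking the segments in order, we thus obtain all the $V_j$ in $O(K\,\mathrm{MM}(S,S,n))$ further operations. Within the same bound we form

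$$U_j=\tfrac12W_j^{11}V_j+W_j^{12}E_j.$$

Formula (15) now reads

$$F''=\sum_jE_j^{T}W_j^{22}E_j+G+G^{T},\qquad G=\sum_jV_j^{T}U_j.$$

The first sum amounts to adding $O(Kh^2)$ known numbers to their places in an $n\times n$ array. The matrix $G$ is a single product of matrices of sizes at most $n\times KS$ and $KS\times n$. Adding up the costs gives the next theorem.

**Theorem 5.** *Suppose that a program of the kind described in this section has a cutting of width $S$ into $K$ segments of at most $h$ operations. Then $F''$ can be computed in*

$$O\big(Kh^2+K\,\mathrm{MM}(S,S,n)+\mathrm{MM}(n,KS,n)\big) \tag{16}$$

*operations.*

To obtain numerical exponents we use two recent results. For every $\varepsilon>0$,

$$\mathrm{MM}(n,n,n)=O(n^{9/4+\varepsilon}),\qquad \mathrm{MM}(n,\lceil\sqrt n\,\rceil,n)=O(n^{2+\varepsilon}). \tag{17}$$

They originate in [18, 19] and are proved over every field in [20, Theorems 1.1 and 1.2].

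**Corollary 2.** *Suppose that the program has $s$ operations and keeps its intermediate results in $S$ cells, apart from the read-only inputs. Then, for every $\varepsilon>0$, $F''$ can be computed within either of the bounds*

$$O\big(sS^{1/2}n^{5/8+\varepsilon}+n^{9/4+\varepsilon}\big),\qquad O\big(sS^{1/2}n^{3/4+\varepsilon}+n^{2+\varepsilon}\big).$$

*Proof.* At most $S$ results are held at any moment. So for every $h\ge S$ there is a cutting of width $S$ with $K\le s/h+1$.

For $S>n^{3/4}$ the first bound follows from (1). Otherwise take $h=\lceil S^{1/2}n^{5/8}\rceil$, so that $S\le h\le n$. Splitting the matrices into square blocks gives

$$\mathrm{MM}(S,S,n)=O(Sn^{5/4+\varepsilon}),\qquad \mathrm{MM}(n,KS,n)=O\big((KS+n)n^{5/4+\varepsilon}\big).$$

Hence (16) is $O(sh+sSn^{5/4+\varepsilon}/h+n^{9/4+\varepsilon})$, which is the first bound.

For $S>n^{1/2}$ the second bound follows from (1). Otherwise take $h=\lceil S^{1/2}n^{3/4}\rceil$; again $S\le h\le n$. Ordinary multiplication gives $\mathrm{MM}(S,S,n)=O(Sn^{3/2})$. Splitting the inner dimension into blocks of size $\lceil\sqrt n\,\rceil$ gives $\mathrm{MM}(n,KS,n)=O(KSn^{3/2+\varepsilon}+n^{2+\varepsilon})$. Hence (16) is $O(sh+sSn^{3/2+\varepsilon}/h+n^{2+\varepsilon})$, which is the second bound. ∎

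A formula is a program in which each intermediate result is used once, while the variables may recur freely. Evaluating the more demanding subformula first needs only $O(\log s)$ cells [21]. Corollary 2 therefore improves (1) by a power of $n$ for all formulas of polynomial length $s\ge n^{1+\delta}$, with $\delta>0$ fixed. For $s\le n^{5/4}$ it gives $O(n^{2+\varepsilon})$, which is nearly the size of the answer.

## 4. Consequences for methods of solving extremal problems

The first three items below concern the worst case of the nonscalar difficulty for elementary functions. The last concerns the total count.

### 1. Diagonal and block scaling

Gradient methods are often scaled by the diagonal of $F''$, in the hope that it is much cheaper than the whole matrix. By Theorem 3, for $s\ge4n^3$ both have worst-case difficulty of order $ns$. By Corollary 1, a principal block of order $b\ge2$ has difficulty of order $bs$ when $s\ge4b^3$. A whole column costs only $O(s)$. The cost is thus governed by the rank $\rho$, and not by the number of entries requested.

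### 2. Linearization of constraints

Let $N$ constraints in $n$ variables be computed together by one program, and let $\rho=\min(N,n)\ge2$. Their Jacobian can be found by $\rho$ forward or reverse passes. This factor cannot be lowered in order. Take as constraints the partial derivatives of the function of Theorem 3 in $\rho$ variables, with $s\ge4\rho^3$. Together they have difficulty at most $3s$, while their Jacobian has difficulty at least $\rho s/240$.

### 3. Methods of higher order

Fix $k\ge1$, and let $n\ge k+1$ and $s\ge(k+7)n^{3k}$. Then the worst-case difficulty of $\Delta^kF$, subject to $L(F)\le s$, is of order $n^ks$. The upper estimate follows by repeating (7).

For the lower estimate, take $k$ disjoint groups of $g=\lfloor(n-1)/k\rfloor$ variables. In (11), replace the $x_i$ by the $q=g^k$ products $X_i$ that contain one variable from each group. Take $m=\lfloor s/((k+7)q)\rfloor\ge q^2$ and substitute the logarithms as before. The length is at most $(k+7)qm\le s$. Each $X_iX_l$ is quadratic in every group, so $\Delta_x^k(X_iX_l)=2^kk!\,\delta_{il}$. The terms of $\Delta^kF$ that involve differentiation in $u$ have degree at most two in the logarithms. The argument for (14) now gives $L(\Delta^kF)\ge q^2m/12=\Omega(n^ks)$.

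### 4. Newton's method

In [1] the Newton direction is obtained in $O(n\,t(F))$ operations. If $F''$ is positive definite, the system $F''y=-F'$ can be solved by block elimination [22] and (17) in $O(n^{9/4+\varepsilon})$ operations. For a program with $S$ working cells the whole Newton step therefore obeys estimate (4). This saves a power of $n$ whenever $S\le n^{3/4-\delta}$ and $t(F)\ge n^{5/4+\delta}$ for a fixed $\delta>0$.

An example is a long control recursion $x_{k+1}=\varphi_k(x_k,a)$ with parameters $a\in\mathbb R^n$, provided that the state and the work space of one step fit in $n^{3/4-\delta}$ cells. Section 2 gives no lower estimate for the Newton direction itself, since the direction can be found without forming $F''$.
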